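# Characterising Isotropy by One Nonlinear Transformation of a Spherical Gaussian Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data on the sphere are often modelled by pointwise transformations of Gaussian random fields, such as the quadratic and lognormal models of cosmology. These transformations preserve isotropy. This paper asks whether they can preserve diagonal anisotropy. The answer is negative for real Gaussian fields on $\mathbb S^2$ whose covariance function is continuous and has a square-integrable gradient. More generally, such a field is isotropic whenever both the field and its square have uncorrelated multipoles. No preferred axis is assumed. The square can be replaced by any nonlinear series of Wick powers with finite variance. For fields of constant variance, this covers every non-affine transformation with finite variance. Examples show that the characterisation fails in the plane, on spheres of odd dimension at least three, for complex fields, and when only finitely many degrees are inspected.

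## 1 Introduction

Maps of the cosmic microwave background (CMB), of the matter distribution and of geophysical quantities are commonly analysed through their spherical harmonic coefficients, see Marinucci and Peccati (2011). In these terms, isotropy consists of two requirements. Coefficients of different degrees are uncorrelated, and the covariance matrix within each degree is a multiple of the identity.

Anisotropic models relax one or both requirements. Axially symmetric fields generally violate both (Jones 1963; Stein 2007). Diagonally anisotropic fields, which appear in the classification of Durastanti et al. (2026), retain the first. Khan and Olenko (2026) exploited this to construct score and cumulative sum tests from a single realisation. Their analysis uses the independence of multipoles under the null hypothesis and under the alternative.

In many applications the observed quantity is a nonlinear function of a Gaussian field. Matter densities are modelled as lognormal (Coles and Jones 1991), and the standard model of CMB non-Gaussianity adds a small multiple of the squared field (Komatsu and Spergel 2001). Isotropy passes from the Gaussian field to the observed one. It is therefore natural to ask which diagonally anisotropic fields remain diagonal after such a transformation.

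This paper shows that there are none among real Gaussian fields with a continuous covariance function that satisfies a mild summability condition. In this class, the second requirement of isotropy follows from the first one, imposed on the field and on a single nonlinear series of its Wick powers. The proof determines the level sets of the covariance function. It applies to rough fields and does not use axial symmetry.

## 2 Theoretical background

This section fixes the notation and the regularity assumption. The published results from analysis that are used later are stated in Appendices A and B.

Let $T$ be a real zero-mean Gaussian field on $\mathbb S^2$ with a continuous covariance function $C(x,y)$. Write
$$
a_{\ell m}:=\int_{\mathbb S^2}T(x)\overline{Y_{\ell m}(x)}\,dx,\qquad C_{\ell\ell'mm'}:=\mathbb E\left(a_{\ell m}\overline{a_{\ell'm'}}\right).
$$

**Definition 1.** The field is *isotropic* if $C(Rx,Ry)=C(x,y)$ for all $R\in SO(3)$. It is *diagonally anisotropic* if it is not isotropic and $C_{\ell\ell'mm'}=\delta_{\ell\ell'}\delta_{mm'}C_{\ell m}$.

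**Definition 2.** A second-order field has *uncorrelated multipoles* if any two of its harmonic coefficients of different degrees are uncorrelated.

The last property does not depend on the coordinate system and allows arbitrary covariances within each degree.

Let $\mathcal D$ be the closed space of real kernels $K\in L^2(\mathbb S^2\times\mathbb S^2)$ that are orthogonal to $Y_{\ell m}(x)Y_{\ell'm'}(y)$ whenever $\ell\ne\ell'$. A field has uncorrelated multipoles exactly when its covariance function belongs to $\mathcal D$. Since different degrees correspond to different eigenvalues of the Laplacian, $\mathcal D$ consists of the square-integrable distributional solutions of
$$
\Delta_xK=\Delta_yK. \tag{1}
$$
By the addition theorem, it contains every square-integrable kernel of the form $B(y\cdot Rx)$ with $R\in SO(3)$.

The regularity assumption is
$$
\sum_{\ell\ge1}\ell^2\sum_{m,m'=-\ell}^{\ell}|C_{\ell\ell mm'}|^2<\infty. \tag{2}
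$$
For $C\in\mathcal D$ it says that $C$ belongs to the Sobolev space $H^1:=H^1(\mathbb S^2\times\mathbb S^2)$.

**Remark 1.** Consider the model $C_{\ell m}=C_\ell\,g(m/\ell)$ of Khan and Olenko (2026), with bounded $g$ and $\sum\ell C_\ell<\infty$. Its covariance function is continuous by the addition theorem. Condition (2) holds if $C_\ell=O(\ell^{-2})$, which is automatic when $C_\ell$ is non-increasing. In particular, all power laws $C_\ell=\ell^{-\beta}$ with $\beta>2$ are covered.

## 3 Nonlinearly transformed model

Put $\sigma^2(x):=C(x,x)$ and $V:=\max_x\sigma^2(x)$. The Wick powers of $T$ are ${:}T^n{:}\;=\sigma^nH_n(T/\sigma)$, where $H_n$ are the monic Hermite polynomials. They are polynomials in $T$ and $\sigma^2$. Consider the field
$$
Z(x):=\sum_{n\ge1}b_n\,{:}T^n{:}(x),\qquad \sum_{n\ge1}n!\,b_n^2V^n<\infty, \tag{3}
$$
with real coefficients. It is called *nonlinear* if $b_n\ne0$ for some $n\ge2$. Its covariance function is $\Phi(C(x,y))$, where
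$$
\Phi(t):=\sum_{n\ge1}n!\,b_n^2\,t^n .
$$
For nonlinear $Z$, the function $\Phi$ is continuous on $[-V,V]$, and analytic and non-affine on $(-V,V)$.

Deterministic terms do not affect covariances. Up to such terms, (3) includes $T^2$, the quadratic model $T+fT^2$ with any $f\ne0$, and the unit-mean lognormal field $\exp(T-\sigma^2/2)$. If $\sigma^2$ is constant, it includes $G(T)$ for every Borel function $G$ with $\mathbb E\,G(T(x))^2<\infty$.

Two lines of earlier work are related to this model. The first is probabilistic. Baldi and Marinucci (2007) proved that an isotropic field with independent harmonic coefficients is Gaussian. Here Gaussianity is assumed and isotropy is deduced. Durastanti et al. (2026) studied multiplicative, convolution and deformation models, and Jäger and Stallbauer (2026) studied the harmonic coupling produced by deformations. Those operations are linear in the field.

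The second line is analytic. Equation (1) is a spherical form of the ultrahyperbolic equation, which John (1938) related to integrals over lines. See Nikolayev and Schaeben (1999) for the version on $\mathbb S^2\times\mathbb S^2$. Solutions of the wave equation that remain solutions after composition with arbitrary functions go back to Smirnov and Sobolev (1932), and the first step below is a weak form of their eikonal condition. The potential $w$ used later is familiar from the twistor treatment of John's equation (Woodhouse 1992).

The closest rigidity result appears to be that of Ilmavirta and Paternain (2019). They showed that a smooth strictly convex Euclidean domain is a ball if it carries an integrable function whose integral over every chord equals one. Indicator functions in $\mathcal D$ pose an analogous problem. However, the level sets of a covariance function are not known in advance to be smooth, convex or connected, so a different argument is required.

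## 4 Isotropy from uncorrelated multipoles

This section proves the following characterisation.

**Theorem 1.** *Let $T$ be a real zero-mean Gaussian field on $\mathbb S^2$ whose covariance function is continuous and satisfies (2). Let $Z$ be any one nonlinear field of the form (3). Then $T$ is isotropic if and only if both $T$ and $Z$ have uncorrelated multipoles.*

*In particular, if such a field $T$ is diagonally anisotropic, then two harmonic coefficients of $Z$ of different degrees are correlated. Hence $Z$ is not diagonal with respect to any axis.*

The proof rests on a statement about kernels that need not be symmetric or positive definite. For $R\in SO(3)$ and $|t|<1$, consider the compact connected analytic hypersurface
$$
\Sigma(R,t):=\{(x,y)\in\mathbb S^2\times\mathbb S^2:\ y\cdot Rx=t\}.
$$

**Theorem 2.** *Let $K\in\mathcal D\cap H^1$ be continuous, with range $[c_0,c_1]$, $c_0<c_1$. Suppose that $\Phi(K)\in\mathcal D$, where $\Phi$ is continuous on $[c_0,c_1]$, and analytic and non-affine on $(c_0,c_1)$. Then, for almost every $c$, the perimeter measure of $\{K>c\}$ is concentrated on at most countably many hypersurfaces $\Sigma(R,t)$, each of which is wholly contained in $\{K=c\}$.*

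### 4.1 Level sets of the kernel

To prove Theorem 2, we restrict $K$ to graphs of rotations. On a typical graph, the angle between the two partial gradients of $K$ turns out to be constant along each level curve. This angle depends analytically on the rotation, which forces the curves to be circles.

**Eikonal equation.** Put $[u_1,u_2]:=\nabla_xu_1\cdot\nabla_xu_2-\nabla_yu_1\cdot\nabla_yu_2$. By (1), $\iint[K,\psi]=0$ for all $\psi\in H^1$. Let $\psi$ be smooth, and let $F$ be smooth near the values of $K$ on the support of $\psi$. The chain rule gives
$$
\iint[F(K),\psi]=\iint[K,F'(K)\psi]-\iint F''(K)[K,K]\,\psi=-\iint F''(K)[K,K]\,\psi . \tag{4}
$$
For $F=\Phi$ the left-hand side vanishes. Hence $\Phi''(K)[K,K]=0$ almost everywhere on $\{c_0<K<c_1\}$. The function $\Phi''$ has at most countably many zeros, and the gradient of a Sobolev function vanishes almost everywhere on each level set. Therefore,
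$$
|\nabla_xK|=|\nabla_yK|\quad\text{almost everywhere.} \tag{5}
$$
Now (4) shows that $F(K)\in\mathcal D$ for every smooth $F$. By dominated convergence,
$$
\chi:=\mathbf 1\{K>c\}\in\mathcal D\quad\text{for every }c .
$$

**Restriction to graphs of rotations.** Identify $\mathbb R^3$ with the pure quaternions. A unit quaternion $q\in\mathbb S^3$ defines the rotation $x\mapsto qx\bar q$. The map
$$
\pi:\mathbb S^3\times\mathbb S^2\to\mathbb S^2\times\mathbb S^2,\qquad \pi(q,x):=(x,qx\bar q),
$$
is an analytic submersion. Its fibres are the circles $s\mapsto(qe^{sx},x)$. For a kernel $u$, write $\tilde u:=u\circ\pi$.

On $\mathbb S^3\times\mathbb S^2$, let $\nabla$ denote the gradient in $x$. For $a\in\mathbb R^3$, put
$$
D_ah(q):=\frac{d}{ds}h(qe^{sa})\Big|_{s=0}=:a\cdot Dh(q).
$$
For smooth $u$, the vectors $\xi:=\nabla_xu$ and $\eta:=\bar q(\nabla_yu)q$, evaluated at $\pi(q,x)$, are tangent to $\mathbb S^2$ at $x$. Since $e^{sa}xe^{-sa}=x+2s\,a\times x+O(s^2)$,
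$$
\nabla\tilde u=\xi+\eta,\qquad D\tilde u=2\,x\times\eta . \tag{6}
$$
In the divergence of $\xi-\eta$ with respect to $x$, the mixed derivatives of $u$ cancel, leaving $(\Delta_xu-\Delta_yu)\circ\pi$. Thus, for smooth $u\in\mathcal D$, the field
$$
x\times\nabla\tilde u-D\tilde u=x\times(\xi-\eta) \tag{7}
$$
is curl-free in $x$. By truncating harmonic expansions, the left-hand side of (7) is curl-free, as a distribution, for every $u\in\mathcal D$.

**Choice of the level.** Let $\Gamma_q:=\{x:\tilde K(q,x)=c\}$. For a fixed $q$, there are only countably many $c$ for which $\Gamma_q$ has positive area, contains a triod, or contains a great circle. The second assertion is (A5), and the third holds because any two great circles meet.

The exceptional pairs $(q,c)$ form a Souslin set, which is measurable. By Fubini's theorem, (A1) and (5), almost every $c$ has the following two properties.

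1. For almost every $q$, the set $\Gamma_q$ has zero area and contains neither a triod nor a great circle.
2. The gradient of $\chi$ is a finite measure $(\mathbf n_x,\mathbf n_y)\,\nu$, where $\nu$ is the perimeter measure and $|\mathbf n_x|=|\mathbf n_y|=1/\sqrt2$ holds $\nu$-almost everywhere.

Fix such a $c$. Up to a constant factor, the volume on $\mathbb S^3\times\mathbb S^2$ is $dx\,dy\,ds$. Let $\tilde\nu$ be the measure obtained by replacing $dx\,dy$ with $\nu$. Formulae (6), with $\xi=\mathbf n_x$ and $\eta=\bar q\,\mathbf n_yq$, give the densities of $\nabla\tilde\chi$ and $D\tilde\chi$ with respect to $\tilde\nu$.

Let $2\alpha$ be the oriented angle from $\xi$ to $\eta$. Replacing $q$ by $qe^{sx}$ rotates $\eta$ by $-2s$, so $\alpha$ becomes $\alpha-s$. In particular, $\xi+\eta\ne0$ except at two points of a fibre. As $|\xi|=|\eta|$, one has $x\times(\xi-\eta)=\lambda(\xi+\eta)$ with $\lambda:=\tan\alpha$. Therefore,
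$$
x\times\nabla\tilde\chi-D\tilde\chi=\lambda\nabla\tilde\chi . \tag{8}
$$

The measures $\tilde\nu$, $|\nabla\tilde\chi|$ and the perimeter measure of $\{\tilde K>c\}$ have the same null sets. By (A3), a Borel set is null for them exactly when, for almost every $q$, its section is null for $\nu_q:=|\nabla\tilde\chi(q,\cdot)|$.

Almost every section of (8) is a finite curl-free measure on $\mathbb S^2$. It is therefore the gradient of a zero-mean function $w(q,\cdot)$ of bounded variation. By the Poincaré inequality, $w\in L^1(\mathbb S^3\times\mathbb S^2)$, and
$$
\nabla w=\lambda\nabla\tilde\chi=x\times\nabla\tilde\chi-D\tilde\chi . \tag{9}
$$

**Constancy along level curves.** Fix $q$ outside the null sets above. The functions $\tilde\chi(q,\cdot)$ and $w=w(q,\cdot)$ are constant on each component of $\mathbb S^2\setminus\Gamma_q$. After stereographic projection from a point outside $\Gamma_q$, (A4) applies to their superlevel sets or the complements of these sets.

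Thus $\nu_q$ is the length measure on at most countably many rectifiable Jordan curves $\gamma_i\subset\Gamma_q$, with interiors $\Omega_i$. Call them the *curves of $q$*. If two different Jordan curves meet, their union contains a triod. Hence any two Jordan curves in $\Gamma_q$ are equal or disjoint.

By (9) and (A1), for almost every $\tau$ the perimeter measure of $\{w>\tau\}$ is finite and concentrated on $\bigcup_i\gamma_i$. Each Jordan curve in its decomposition lies in $\Gamma_q$ and meets some $\gamma_i$, so it coincides with that curve. Integrating these decompositions over $\tau$ gives
$$
\nabla w=\sum_i\beta_i\nabla\mathbf 1_{\Omega_i},\qquad \sum_i|\beta_i|\operatorname{length}(\gamma_i)<\infty .
$$
Consequently, $\lambda$ equals a constant $\lambda_i=\pm\beta_i$ almost everywhere on $\gamma_i$. Also, $w=\mathrm{const}+\sum_i\beta_i\mathbf 1_{\Omega_i}$, where the series converges absolutely in $L^1$ by the isoperimetric inequality.

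The constant $\lambda_i$ can be recovered from values of $w$ away from $\Gamma_q$. For $k\ne i$, let $\Omega_k'$ be the side of $\gamma_k$ that does not contain $\gamma_i$. These sets cannot cover almost all of a side of $\gamma_i$. Otherwise that side would be, up to a null set, the union of the sets $\Omega_k'$ contained in it. Any finitely many of them stay away from $\gamma_i$. Subadditivity of the perimeter near $\gamma_i$ would then bound the length of $\gamma_i$ by an arbitrarily small tail of $\sum_k\operatorname{length}(\gamma_k)$, which is impossible.

Outside $\bigcup_{k\ne i}\overline{\Omega_k'}$, all the functions $\mathbf 1_{\Omega_k}$ with $k\neq i$ are constant. So $w$ takes two values differing by $\lambda_i$ on sets of positive area, and hence on components of $\mathbb S^2\setminus\Gamma_q$. Fix a countable dense set $Q\subset\mathbb S^2$. Then
$$
\lambda_i=w(q,x_+)-w(q,x_-)\quad\text{for some }x_\pm\in Q\setminus\Gamma_q . \tag{10}
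$$

**Analytic dependence on the rotation.** For $x_\pm\in Q$, let $O$ be the set of $q$ for which $\Gamma_q$ contains neither $x_+$, nor $x_-$, nor a great circle. This set is open by compactness. Let $q_0\in O$. By (9), $w$ equals a function $w_\pm(q)$ of $q$ alone near $(q_0,x_\pm)$. We show that $w_+-w_-$ is analytic near $q_0$, after modification on a null set.

Call a nonzero covector on $\mathbb S^3\times\mathbb S^2$ *horizontal* if its $x$-component vanishes. Suppose that $WF_A(\tilde\chi)$ contains a horizontal covector at $(q_0,x)$. By (B2), it is the pull-back of some $(\zeta_x,\zeta_y)\in WF_A(\chi)$ with $\zeta_y=-q_0\zeta_x\bar q_0\ne0$.

Along the bicharacteristic of $\Delta_x-\Delta_y$ through this covector, $x$ and $y$ follow geodesics with initial velocities $\zeta_x$ and $-\zeta_y$, up to a common factor. Its projection therefore consists of the points $\pi(q_0,x')$, where $x'$ runs over a great circle. By (B3), $\chi$ is non-analytic at all these points. But $\chi$ is locally constant outside $\{K=c\}$, so this great circle lies in $\Gamma_{q_0}$, a contradiction. Thus $WF_A(\tilde\chi)$ has no horizontal covectors over $q_0$.

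Let $X$ be the vector field that rotates $x$ about an axis orthogonal to $x_+$ and $x_-$. Put $u:=w-w_+$, for $q$ near $q_0$ and all $x$. By (9) and (B1), $WF_A(Xu)$ has no horizontal covectors over $q_0$. The bicharacteristics of $X$ carry horizontal covectors at $(q_0,x_-)$, through horizontal covectors, to the point $(q_0,x_+)$, near which $u=0$. By (B3), $WF_A(u)$ has no horizontal covectors at $(q_0,x_-)$. It has no other covectors there by (B1), since $\nabla u=0$ nearby. Hence $u=w_--w_+$ is analytic near that point.

Taking all pairs $x_\pm\in Q$ and all components of the sets $O$, one obtains countably many analytic functions $h_j$ on connected open subsets of $\mathbb S^3$. By (10), for almost every $q$, each constant $\lambda_i$ equals some $h_j(q)$.

**Identification of the curves.** Define
$$
\phi_j:=\sin(\arctan h_j),\qquad \kappa_j:=\cos(\arctan h_j)>0,\qquad \Psi_j(q,x):=x\cdot D\phi_j(q)+\kappa_j(q).
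$$
Along a fibre, $\arctan\lambda$ has derivative $-1$. Two differentiable functions of one variable have equal derivatives at all but countably many of the points where they agree. Hence, $\tilde\nu$-almost everywhere on $\{\lambda=h_j\}$, one has $x\cdot D\arctan h_j=-1$, which means that $\Psi_j=0$. Moreover, by (A2) and (8),
$$
D\Psi_j=x\times\nabla\Psi_j-\lambda\nabla\Psi_j \tag{11}
$$
holds $\tilde\nu$-almost everywhere on the hypersurface $\{\Psi_j=0,\ \nabla\Psi_j\neq0\}$.

Take $q$ outside a null set, a curve $\gamma$ of $q$, and an index $j$ with $\lambda=h_j(q)$ almost everywhere on $\gamma$. Drop the index $j$. The affine function $\Psi(q,\cdot)$ vanishes almost everywhere on $\gamma$, and so on all of $\gamma$. As $\kappa>0$, the curve is a circle whose plane misses the origin. In particular, $\gamma$ spans $\mathbb R^3$ and $|D\phi|>\kappa$. On $\gamma$,
$$
\nabla\Psi=D\phi+\kappa x\ne0,\qquad D_a\Psi=D_aD_x\phi-hD_a\phi .
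$$
Substituting these expressions in (11) and using $h\kappa=\phi$ gives
$$
D_aD_b\phi=D_{a\times b}\phi-(a\cdot b)\,\phi \tag{12}
$$
at $q$, for all $a\in\mathbb R^3$ and almost all $b\in\gamma$. By linearity, (12) holds at $q$ for all $a,b\in\mathbb R^3$.

For each $j$, the analytic system (12) holds either identically or only on a null set of $q$. Discard these null sets. Then the function $\phi$ above satisfies (12) identically. For a unit vector $a=b$, this reads $\phi''=-\phi$ along $s\mapsto qe^{sa}$. Hence, for small $s$,
$$
\phi(qe^{sa})=\phi(q)\cos s+D_a\phi(q)\sin s=\langle A,qe^{sa}\rangle,\qquad A:=q\,\bigl(\phi(q)+D\phi(q)\bigr).
$$
By analyticity, $\phi=\langle A,\cdot\rangle$ on its domain, so the quaternion $A$ depends only on $j$. Note that $|A|^2>\phi^2+\kappa^2=1$.

Write $A=|A|r$, let $R$ be the rotation defined by $r$, and split $\bar qr=m_0+\mathbf m$ into its real and pure parts. For $y=qx\bar q$,
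$$
y\cdot Rx=2m_0^2+2(\mathbf m\cdot x)^2-1=2\langle r,q\rangle^2+2\langle r,qx\rangle^2-1 . \tag{13}
$$
On $\gamma$ one has $\langle A,q\rangle=\phi$ and $\langle A,qx\rangle=-\kappa$. Therefore $\pi(\{q\}\times\gamma)\subset\Sigma(R,t)$, where $t=2|A|^{-2}-1\in(-1,1)$.

Thus there is a countable family of hypersurfaces $\Sigma(R,t)$ such that, for almost every $q$, each curve of $q$ is mapped into one of them. In particular, $\nu$ is concentrated on their union.

**Completion of the hypersurfaces.** Let $\Sigma=\Sigma(R,t)$ be a member of the family with $\nu(\Sigma)>0$. Let $S$ be the support of the restriction of $\nu$ to $\Sigma$. Since $S\subset\{K=c\}$, it remains to show that $S=\Sigma$.

Use the coordinates $(x,z)$, where $z=R^{-1}y$. Then $\Sigma=\{x\cdot z=t\}$, and $SO(3)$ acts simply transitively on $\Sigma$ by $(x,z)\mapsto(gx,gz)$. For $(q,x)\in\pi^{-1}(\Sigma)$, let $M$ be the rotation defined by $\bar qr$. It maps $z$ to $x$, so $M\neq I$, and its axis is spanned by $\mathbf m$.

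Distinct members of the family intersect in proper analytic subsets, which are $\nu$-null by (A2). The set $\Sigma\setminus S$ is also $\nu$-null. Hence, for $\tilde\nu$-almost every $(q,x)\in\pi^{-1}(\Sigma)$, the curve of $q$ through $x$ is mapped into $\Sigma$, and almost all of its points are mapped into $S$. As $S$ is closed, all of them are.

By (13), this curve is the orbit of $x$ under the rotations $g$ about the axis of $M$. These rotations commute with $M$, so
$$
(gx,gz)\in S\quad\text{for all rotations }g\text{ about the axis of }M. \tag{14}
$$
Property (14) is closed in $(q,x)$ and holds on a dense subset of $\pi^{-1}(S)$. It therefore holds on all of $\pi^{-1}(S)$.

As $q$ runs over a fibre, $M$ runs over all rotations that take $z$ to $x$, and their axes fill the plane $(x-z)^\perp$. After identifying $\Sigma$ with $SO(3)$, this says that $S$ is invariant under right multiplication by all rotations whose axes lie in one fixed plane. Such rotations generate $SO(3)$. Hence $S=\Sigma$, which proves Theorem 2. ∎

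### 4.2 Application to covariance functions

If $T$ is isotropic, then $C$ and $\Phi(C)$ are functions of $x\cdot y$ and belong to $\mathcal D$. For the converse, suppose that $C,\Phi(C)\in\mathcal D$. A constant covariance function is isotropic, so assume that $C$ is not constant. By (2), Section 4.1 applies to $K=C$.

**Constancy of the variance.** Let $F\ge0$ be smooth and positive exactly on $(V-\varepsilon,\infty)$. Since $F(C)\in\mathcal D$, the continuous function $x\mapsto\int F(C(x,y))\,dy$ is orthogonal to all harmonics of positive degree. It is therefore constant. It is positive at a point of maximal variance, and hence everywhere.

Letting $\varepsilon\to0$ gives $\max_yC(x,y)=V$ for every $x$. As $C(x,y)\le\sigma(x)\sqrt V$, it follows that $C(x,x)=V$ for all $x$.

**Elimination of the rotations.** Take $c<V$ for which the conclusion of Theorem 2 holds and none of the sets $\{y:C(x,y)=c\}$, $x\in Q$, contains a triod. By (A5), almost every $c<V$ qualifies. Let $\Sigma(R,t)\subset\{C=c\}$. By the symmetry of $C$, also $\Sigma(R^{-1},t)\subset\{C=c\}$.

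Suppose that $R^2\ne I$. Choose $x\in Q$ close to the axis of $R$, but not on it. The circles $\{y:y\cdot Rx=t\}$ and $\{y:y\cdot R^{-1}x=t\}$ have equal radii and distinct nearby centres. They cross, so $\{y:C(x,y)=c\}$ contains a triod, which was excluded.

Suppose next that $R$ is a half-turn. Then $x\cdot Rx$ takes every value in $[-1,1]$, so $\Sigma(R,t)$ contains a point $(x,x)$. This contradicts $C(x,x)=V>c$.

Therefore $R=I$, and the perimeter measure of $\{C>c\}$ is concentrated on countably many hypersurfaces $\{x\cdot y=t\}$. Infinitesimal simultaneous rotations of $x$ and $y$ are tangent to them. By (A2), these vector fields annihilate $\mathbf 1\{C>c\}$, so this indicator is rotation invariant up to null sets. Finally,
$$
C=-V+\int_{-V}^{V}\mathbf 1\{C>c\}\,dc ,
$$
and $C$ is continuous. Hence $T$ is isotropic, which proves Theorem 1. ∎

## 5 Examples

**Diagonal models.** Khan and Olenko (2026) simulate the spectrum $C_{\ell m}=(0.1+m^2/\ell^2)/(\ell(\ell+1))$ up to a finite degree. By Theorem 1, the field $T+fT^2$ has correlated multipoles for every $f\ne0$, and so does the unit-mean lognormal field.

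The effect is not merely a consequence of a non-constant variance. Keep only the degrees $\ell=1,2$ and set
$$
C_{\ell m}=1+\varepsilon d_\ell\bigl(3m^2-\ell(\ell+1)\bigr),\qquad d_1=5,\quad d_2=-1,
$$
with small $\varepsilon\neq0$. The identity
$$
\sum_m\bigl(3m^2-\ell(\ell+1)\bigr)|Y_{\ell m}|^2=-\frac{\ell(\ell+1)(2\ell+1)}{4\pi}P_2(\cos\theta)
$$
shows that the variance is constant. For this field, every non-affine transformation with finite variance has correlated multipoles. This includes each excursion indicator $\mathbf 1\{T>u\}$.

**Finitely many degrees do not suffice.** Fix $L$, and let $H$ be the half-turn about the polar axis. Choose a non-constant polynomial $p$ such that $e^{x\cdot y}p(y\cdot Hx)$ is orthogonal to all products $Y_{\ell m}(x)Y_{\ell'm'}(y)$ with $\ell,\ell'\le L$. This is possible because only finitely many linear conditions are imposed.

The kernel $C=e^{x\cdot y}+\varepsilon p(y\cdot Hx)$ has a diagonal spectrum $C_\ell+\varepsilon(-1)^mp_\ell$, where all $C_\ell>0$ and only finitely many $p_\ell$ are nonzero. For small $\varepsilon\neq0$, it is a diagonally anisotropic covariance function. The squares of its two summands belong to $\mathcal D$, and the cross term in $C^2$ has no components with $\ell,\ell'\le L$. Hence the multipoles of $T^2$ of degrees at most $L$ are uncorrelated.

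**Other domains and complex fields.** In the plane, every stationary covariance function and all its powers satisfy (1), whether or not the field is isotropic.

On $\mathbb S^{2n-1}\subset\mathbb C^n$ with $n\ge2$, consider the real covariance function $C(x,y)=|\langle x,y\rangle_{\mathbb C}|^2$. It satisfies
$$
\Delta_xC^k=\Delta_yC^k=4k^2C^{k-1}-4k(k+n-1)C^k,\qquad k\ge1 .
$$
It is not isotropic, since it takes both values $0$ and $1$ at distance $\pi/2$.

On $\mathbb S^2$, let $T(x)=\zeta\,(x_1+ix_2)$, where $\zeta$ is a proper complex Gaussian variable. This field is anisotropic, but every polynomial in $T$ has uncorrelated multipoles. Indeed, $T^k$ is a single multipole of degree $k$, and the powers of $\zeta$ are uncorrelated.

**Non-symmetric kernels.** The rotations in Theorem 2 can vary with the level. Let $R_\tau$ be the rotation by the angle $\tau/2$ about the polar axis, and let $d$ be the geodesic distance. The function $\tau\mapsto\tau-d(R_\tau x,y)$ increases with slope at least $1/2$ and has a unique zero $K(x,y)\in[0,\pi]$. The kernel $K$ is Lipschitz, and
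$$
\{K<\tau\}=\{y\cdot R_\tau x>\cos\tau\},\qquad 0\le\tau\le\pi .
$$
Hence every continuous function of $K$ belongs to $\mathcal D$. The differential equations alone therefore do not imply isotropy.

## 6 Conclusion

A real Gaussian field on $\mathbb S^2$, with a continuous covariance function satisfying (2), is isotropic exactly when it and one nonlinear series of its Wick powers have uncorrelated multipoles. Within this class, diagonal anisotropy cannot hold both for a latent Gaussian field and for its quadratic or unit-mean lognormal transform. Every anisotropy in the class produces a correlation between different degrees, either in the field or in its square.

Several questions remain open. The proof uses (2), and it does not show whether continuity of the covariance function is enough. For fields of non-constant variance, transformations outside (3) are not covered. The spheres $\mathbb S^4,\mathbb S^6,\dots$ are not settled by the theorem or by the examples. Finally, the characterisation concerns the law of the field. Turning it into a single-realisation test would require a quantitative version, which by Section 5 cannot rely on a fixed finite set of degrees.

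## Appendix A. Sets of finite perimeter

The perimeter measure of a set $E$ is the total variation of the distributional gradient of $\mathbf 1_E$. Facts (A1)–(A3) are standard, see Ambrosio et al. (2000, Chapters 2 and 3). They are local and therefore hold on compact manifolds.

**(A1)** If $u$ has bounded variation, then $\nabla u=\int\nabla\mathbf 1\{u>c\}\,dc$ and $|\nabla u|=\int|\nabla\mathbf 1\{u>c\}|\,dc$ as measures. Consequently, for $u\in H^1$ and almost every $c$, the unit normal of $\{u>c\}$ equals $\nabla u/|\nabla u|$ almost everywhere with respect to the perimeter measure.

**(A2)** A finite perimeter measure is the Hausdorff measure of codimension one, restricted to a rectifiable set. On any $C^1$ hypersurface, the unit normal of the set agrees up to sign with that of the hypersurface, almost everywhere with respect to this measure.

**(A3)** If $u(q,x)$ has bounded variation, then so does $u(q,\cdot)$ for almost every $q$. The measures $\nabla_xu$ and $|\nabla_xu|$ are the integrals over $q$ of the corresponding measures of the sections.

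**(A4)** (Ambrosio et al. 2001.) If a bounded planar set $E$ has finite perimeter, then $\mathbf 1_E=\sum_i\pm\mathbf 1_{\Omega_i}$ almost everywhere and $|\nabla\mathbf 1_E|=\sum_i|\nabla\mathbf 1_{\Omega_i}|$. Here $\Omega_i$ are the interiors of at most countably many rectifiable Jordan curves, and $|\nabla\mathbf 1_{\Omega_i}|$ is the length measure on the $i$th curve.

**(A5)** (Moore 1928.) Call a homeomorphic image of the letter Y a *triod*. Every family of pairwise disjoint triods in the plane, or in $\mathbb S^2$, is at most countable.

## Appendix B. Analytic wave front sets

The analytic wave front set $WF_A(u)$ of a distribution is a closed conic set of nonzero covectors. The distribution is analytic near a point exactly when $WF_A(u)$ has no covector at that point. Let $P$ be a differential operator with analytic coefficients and principal symbol $p$. See Hörmander (1990, Sections 8.4–8.6) for (B1) and (B2), and Hörmander (1971) for (B3).

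**(B1)** $WF_A(Pu)\subset WF_A(u)\subset WF_A(Pu)\cup\{p=0\}$.

**(B2)** If $\pi$ is an analytic submersion, then $WF_A(u\circ\pi)\subset\pi^*WF_A(u)$.

**(B3)** Let $p$ be real, up to a constant factor. Consider a bicharacteristic segment, that is, an integral curve of the Hamiltonian field of $p$ in $\{p=0\}$, whose projection to the manifold has nonzero velocity. If it is disjoint from $WF_A(Pu)$, then it is either contained in $WF_A(u)$ or disjoint from it.

## References

Ambrosio L, Caselles V, Masnou S, Morel JM (2001) Connected components of sets of finite perimeter and applications to image processing. J Eur Math Soc 3:39–92

Ambrosio L, Fusco N, Pallara D (2000) Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press

Baldi P, Marinucci D (2007) Some characterizations of the spherical harmonics coefficients for isotropic random fields. Stat Probab Lett 77:490–496

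Coles P, Jones B (1991) A lognormal model for the cosmological mass distribution. Mon Not R Astron Soc 248:1–13

Durastanti C, Khan S, Olenko A (2026) Exploring the structure of anisotropic random fields on the sphere. arXiv:2609.32538

Hörmander L (1971) Uniqueness theorems and wave front sets for solutions of linear differential equations with analytic coefficients. Commun Pure Appl Math 24:671–704

Hörmander L (1990) The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer

Ilmavirta J, Paternain GP (2019) Functions of constant geodesic X-ray transform. Inverse Probl 35:065002

Jäger J, Stallbauer F (2026) A deformation approach to axially symmetric kernels on the sphere: harmonic coupling and regularity. arXiv:2609.27419

John F (1938) The ultrahyperbolic differential equation with four independent variables. Duke Math J 4:300–322

Jones RH (1963) Stochastic processes on a sphere. Ann Math Stat 34:213–218

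Khan S, Olenko A (2026) Testing diagonal anisotropy based on single realisation of spherical random field. arXiv:2609.36786

Komatsu E, Spergel DN (2001) Acoustic signatures in the primary microwave background bispectrum. Phys Rev D 63:063002

Marinucci D, Peccati G (2011) Random Fields on the Sphere. Cambridge University Press

Moore RL (1928) Concerning triods in the plane and the junction points of plane continua. Proc Natl Acad Sci USA 14:85–88

Nikolayev DI, Schaeben H (1999) Characteristics of the ultrahyperbolic differential equation governing pole density functions. Inverse Probl 15:1603–1619

Smirnov VI, Sobolev SL (1932) Sur une méthode nouvelle dans le problème plan des vibrations élastiques. Trudy Seismol Inst Akad Nauk SSSR 20

Stein ML (2007) Spatial variation of total column ozone on a global scale. Ann Appl Stat 1:191–210

Woodhouse NMJ (1992) Contour integrals for the ultrahyperbolic wave equation. Proc R Soc Lond A 438:197–206
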